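# A Short Proof of the Risk Bound for Domain Adaptation With Privileged Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Breitholtz, Matsson and Johansson (2023) bound the target risk of a two-stage predictor trained with privileged information. Their proof imports two uniform convergence theorems, one for unbounded importance weights and one for bounded regression. We replace both, together with the theory behind them, by a one-page argument. It rests on the fact that the entrywise maximum of $K$ probability vectors has total mass at most $K$. The other tools are Jensen's and Markov's inequalities, a second-order Taylor bound and Sauer's lemma, whose proof we include. The resulting bound has a square-root rate in both sample sizes. It implies the original bound with its explicit constants, once a necessary factor for the scale of the label loss is restored.

## 1 Introduction

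A model trained at one hospital may have to read images from another, where no diagnoses have been recorded. Annotations such as regions of interest may nevertheless be available at both sites during training. Breitholtz et al. (2023) call this setting domain adaptation by learning using privileged information (DALUPI). They identify the target risk in their Proposition 1 and give a finite-sample bound for a two-stage learner in their Proposition 2. The latter is the result we reprove.

The statistical work in that bound is done by Theorem 3 of Cortes et al. (2010) and Theorem 11.8 of Mohri et al. (2018). These come from different lines of argument, because importance weights can be unbounded while the regression loss is bounded. Can a single elementary argument handle both stages? We show that it can.

- We prove the bound from one inequality, valid for weighted and unweighted losses alike. The proof uses no relative deviation bounds, truncation, Rademacher complexities, covering numbers or concentration theorems for suprema. It is given in full in Appendix B.
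- We retain uniformity over hypotheses, unbounded weights and the numerical constants of the original. The exponent of the source term improves from $3/8$ to $1/2$.
- We work with the pseudo-dimensions of the hypothesis classes, as the original statement does. The two imported theorems concern the pseudo-dimensions of the loss classes, and our proof covers that reading too.

## 2 Risk Guarantees With Privileged Information

Let $\mathcal S$ and $\mathcal T$ be the source and target distributions of an input $X\in\mathcal X$, privileged information $W\in\mathcal W$ and a label $Y\in\mathcal Y$. The learner receives $m$ i.i.d. pairs $(w_i,y_i)$ from $\mathcal S$ and $n$ i.i.d. pairs $(\tilde x_i,\tilde w_i)$ from $\mathcal T$. For a nonnegative loss $L$, the target risk of $h:\mathcal X\to\mathcal Y$ is $R_{\mathcal T}(h)=\mathbb E_{\mathcal T}[L(h(X),Y)]$. The DALUPI assumptions are as follows.

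**Assumption 1 (Covariate shift in $W$).** The conditional laws $\mathcal S(dy\mid w)$ and $\mathcal T(dy\mid w)$ agree.

**Assumption 2 (Overlap in $W$).** The target law of $W$ has a density $\rho$ with respect to its source law.

**Assumption 3 (Sufficiency).** In each domain, $Y\perp X\mid W$.

All functions are measurable, and suprema over function classes are taken to be jointly measurable in their arguments. This is automatic for countable classes and is the usual convention for bounds of this kind (Cortes et al., 2019, Section 3).

### 2.1 Identifying the Target Risk

For completeness, we first record the identification result. Its argument is essentially the original one.

**Proposition 1 (Breitholtz et al., 2023).** *Under Assumptions 1–3,*
$$R_{\mathcal T}(h)=\int \mathcal T(dx)\int \mathcal T(dw\mid x)\int \mathcal S(dy\mid w)\,L(h(x),y).$$
*For the squared loss and square-integrable $Y$, this is minimized by $h^*(x)=\int \mathcal T(dw\mid x)\,\mathbb E_{\mathcal S}[Y\mid w]$.*

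The proof is in Appendix A.

### 2.2 Bounding the Risk of the Two-stage Learner

From now on, $\mathcal W\subseteq\mathbb R^{d_W}$, $\mathcal Y\subseteq\mathbb R$ and the loss is squared distance. The learner composes a map $f:\mathcal X\to\mathcal W$ from a class $\mathcal F$ with a map $g:\mathcal W\to\mathcal Y$ from a class $\mathcal G$. The empirical risks of the two stages are
$$\hat R^W_{\mathcal T}(f)=\frac1n\sum_{i=1}^n\|f(\tilde x_i)-\tilde w_i\|^2,\qquad \hat R^{Y,\rho}_{\mathcal S}(g)=\frac1m\sum_{i=1}^m\rho(w_i)(g(w_i)-y_i)^2 .$$

Given pairs $(z_1,t_1),\dots,(z_N,t_N)$, the *pattern* of a real function $a$ is the vector $(\mathbf 1\{a(z_i)>t_i\})_{i\le N}$. The *pseudo-dimension* of a class is the largest $N$ for which it realizes all $2^N$ patterns on some $N$ pairs. For the vector-valued class $\mathcal F$, we take the largest pseudo-dimension of a coordinate class $\{f_r:f\in\mathcal F\}$, in keeping with the coordinatewise original proof.

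Both stages will have an error term of the form
$$\varepsilon(n,d,v,\delta)=\min\left\{1,\ \frac dn+\sqrt{\frac{2v}{n}\Big(2d\log\frac{4n}{d}+\log\frac1\delta\Big)}\right\}.$$

**Proposition 2.** *Let Assumptions 1 and 2 hold, with $d_2:=\mathbb E_{\mathcal S}[\rho(W)^2]<\infty$. Suppose that every $g\in\mathcal G$ is $M$-Lipschitz, and that $(g(W)-Y)^2\le B_Y$ and $(f_r(X)-W_r)^2\le B_W$ for all $g$, $f$ and $r$. Let $\mathcal G$ and $\mathcal F$ have pseudo-dimensions at most $d$ and $d'$, where $1\le d\le m$ and $1\le d'\le n$. For $\delta\in(0,1)$, put*
$$\varepsilon_{\mathcal S}=\varepsilon\Big(m,d,d_2,\frac\delta2\Big),\qquad \varepsilon_{\mathcal T}=\varepsilon\Big(n,d',\frac14,\frac{\delta}{2d_W}\Big).$$
*With probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$ and $g\in\mathcal G$,*
$$\frac{R_{\mathcal T}(g\circ f)}2\le \hat R^{Y,\rho}_{\mathcal S}(g)+M^2\hat R^W_{\mathcal T}(f)+B_Y\,\varepsilon_{\mathcal S}+d_WB_WM^2\,\varepsilon_{\mathcal T}. \tag{1}$$

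*Proof sketch.* The Lipschitz property splits the risk into scalar squared losses. Each is an average of weighted threshold losses $\ell$. Place every observation in a row of independent copies, and select one entry per row with probability proportional to $e^{-\lambda\ell}$. Each hypothesis then defines a probability vector on selections, and Sauer's lemma bounds the number of distinct vectors. The observed sample is one selection, and all selections have the same law. This gives a Chernoff bound that is uniform over hypotheses. Appendix B contains the complete proof. ∎

Elementary estimates, given in Appendix C, show that
$$\varepsilon_{\mathcal S}\le 2^{5/4}\sqrt{d_2}\left(\frac{d\log\frac{2em}{d}+\log\frac4\delta}{m}\right)^{3/8},\qquad
\varepsilon_{\mathcal T}\le\sqrt{\frac{2d'\log\frac{en}{d'}}{n}}+\sqrt{\frac{\log\frac{d_W}\delta}{2n}}. \tag{2}$$

Substituting (2) into (1) proves Proposition 2 of Breitholtz et al. (2023), where the power $3/8$ is written as a radical. Their sufficiency and determinism assumptions are not needed.

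When $B_Y\le1$, the substitution also gives the explicit inequality in their appendix exactly as printed. For larger label losses, it gives that inequality with the factor $B_Y$ on the source error term. The $\mathcal O(\cdot)$ in their main statement absorbs this factor. Appendix C shows that the explicit inequality is false without it.

## 3 Related Work

Learning using privileged information is due to Vapnik and Vashist (2009). The setting studied here, and the Lipschitz decomposition used in the last step of our proof, are due to Breitholtz et al. (2023).

Their two imported theorems have separate proofs. The importance weighting bound of Cortes et al. (2010) starts from a relative deviation inequality for sets and transfers it to unbounded losses by estimating tail integrals. Cortes et al. (2019) give a complete account of this route, including its reliance on a binomial estimate of Greenberg and Mohri (2014). The regression bound of Mohri et al. (2018) goes through McDiarmid's inequality, Rademacher symmetrization and Massart's lemma. Both routes also use Sauer's lemma.

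Recent work offers alternatives to parts of this chain. Portier (2026) replaces the binomial estimate by a convexity lemma and a separate treatment of sets with no sample points. His results concern sets and bounded functions, so a passage to unbounded weights is still required. Eshima et al. (2026, Corollary 3.14) treat nonnegative losses under a moment condition. They first prove a concentration inequality by tensorizing a Kullback–Leibler divergence, and their bound leaves a Rademacher complexity to be estimated. In view of their result and those of Cortes et al. (2019), we do not claim that square-root rates under a second moment condition are new.

The closest argument to ours is that of Catoni (2004; 2007). He proves bounds for the zero-one loss by enlarging the sample to an array, permuting within rows and conditioning on the observed column. Our Lemma 1 is a variant of this device. We state it for arbitrary functions with values in $(0,1]$ and divide by the row averages instead of estimating them. The only Taylor expansion is then taken under the population law. No empirical second moment of the weights appears, which is why unbounded weights require no extra step.

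Several smaller ideas are also borrowed. The total mass of a maximum of probability vectors is the sum studied by Shtarkov (1987), and normalizing by independent copies is familiar from contrastive estimation (van den Oord et al., 2018). Portier's treatment of sets with no sample points includes a related computation in which each pattern contributes at most one. Integration over thresholds is standard and appears in his paper too. The Taylor bound for the lower tail of a nonnegative variable is as in Maurer (2003), and the constant $1/4$ is from Hoeffding (1963).

## 4 Discussion

The two stages of the DALUPI bound are instances of one inequality. An upper bound on risk only requires that empirical losses not be too small. This is controlled by $e^{-\lambda\ell}$, which lies in $(0,1]$ however large the importance weights are. Vector-valued labels can be handled by applying Lemma 2 to each label coordinate.

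The argument is one-sided and does not bound the amount by which the weighted empirical risk can exceed its mean. Like the original result, it uses the true density ratio. We have not tried to optimize the logarithmic factors.

## Appendix A. Proof of Proposition 1

Sufficiency and covariate shift give $\mathcal T(dy\mid x,w)=\mathcal T(dy\mid w)=\mathcal S(dy\mid w)$. By overlap, the last kernel is determined for $\mathcal T$-almost every $w$. Integrating $L(h(x),y)$ gives the risk formula, and integrating $y$ gives $h^*(X)=\mathbb E_{\mathcal T}[Y\mid X]$. For the squared loss, it follows that $R_{\mathcal T}(h)=R_{\mathcal T}(h^*)+\mathbb E_{\mathcal T}[(h(X)-h^*(X))^2]$. ∎

## Appendix B. Proof of Proposition 2

Let $Z_1,\dots,Z_n$ be i.i.d. Write $Pu=\mathbb E[u(Z_1)]$ and $P_nu=\frac1n\sum_i u(Z_i)$.

**Lemma 1.** *Let $k\ge1$ be an integer and $\theta=1-1/k$. Let $\Phi$ be a class of $(0,1]$-valued functions with at most $K$ distinct restrictions to any $kn$ points. Then*
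$$\mathbb E\sup_{\phi\in\Phi}\prod_{i=1}^n\frac{\phi(Z_i)}{1-\theta+\theta P\phi}\le K .$$

*Proof.* Extend the sample to an i.i.d. $n\times k$ array $(Z_{ij})$ with $Z_{i1}=Z_i$. Each $\phi$ defines a probability vector on $\{1,\dots,k\}^n$ by
$$p_\phi(J)=\prod_{i=1}^n\frac{\phi(Z_{iJ_i})}{\sum_{j=1}^k\phi(Z_{ij})}.$$
At most $K$ of these vectors are distinct, so $\sum_J\sup_\phi p_\phi(J)\le K$. Permuting entries within rows preserves the law of the array, so the $k^n$ summands have equal expectations. Taking $J=(1,\dots,1)$ gives
$$\mathbb E\sup_\phi\prod_{i=1}^n\frac{\phi(Z_i)}{\frac1k\sum_{j}\phi(Z_{ij})}\le K .$$
Condition on the first column and move the conditional expectation inside the supremum, which can only decrease the left side. The rows remain independent, and the $i$th denominator has conditional mean $\phi(Z_i)/k+\theta P\phi\le1-\theta+\theta P\phi$. Applying Jensen's inequality $\mathbb E[1/U]\ge1/\mathbb E[U]$ in each row proves the claim. ∎

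We next use Sauer's lemma: a class of pseudo-dimension at most $d$ has at most $(eN/d)^d$ patterns on $N\ge d\ge 1$ pairs (Appendix D).

**Lemma 2.** *Let $\mathcal A$ be a class of real functions with $a^2\le B$ and pseudo-dimension at most $d$, where $1\le d\le n$. Let $\rho\ge0$ satisfy $P\rho=1$ and $v:=P\rho^2<\infty$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$P(\rho a^2)\le P_n(\rho a^2)+B\,\varepsilon(n,d,v,\delta)\qquad\text{for all }a\in\mathcal A .$$
*If $\rho\equiv1$, the same holds with $v=1/4$.*

*Proof.* Rescale so that $B=1$. Set $k=\lceil n/d\rceil\le 2n/d$ and $\theta=1-1/k$. For $t\in[0,1]$, define
$$\ell_{a,t}=\rho\cdot\mathbf 1\{a\notin(-\sqrt t,\sqrt t\,]\},\qquad\text{so that}\qquad \rho a^2=\int_0^1\ell_{a,t}\,dt .$$
For fixed $t$, the values of $\ell_{a,t}$ at $kn$ points $z$ are determined by the pattern of $a$ on the $2kn$ pairs $(z,\pm\sqrt t)$. The number of distinct restrictions is therefore at most $(2ekn/d)^d\le(4n/d)^{2d}=:K$.

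Let $\lambda>0$ and $\ell=\ell_{a,t}$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $P\ell^2\le P\rho^2$,
$$\log\big(1-\theta+\theta Pe^{-\lambda\ell}\big)\le-\lambda\theta P\ell+\lambda^2v/2, \tag{3}$$
where we also used $\log x\le x-1$. If $\rho\equiv1$, the left side is $\log(1-p+pe^{-\lambda})$ with $p=\theta P\ell$. This function has value $0$ and slope $-p$ at $\lambda=0$. Its second derivative is $q(1-q)\le1/4$, where $q=pe^{-\lambda}/(1-p+pe^{-\lambda})$. In that case, (3) holds with $v=1/4$.

Put $D_t=\sup_a(\theta P\ell_{a,t}-P_n\ell_{a,t})$. Lemma 1 for the class $\{e^{-\lambda\ell_{a,t}}:a\in\mathcal A\}$, together with (3), gives $\mathbb E\,e^{n\lambda D_t}\le Ke^{n\lambda^2v/2}$. The quantity $D=\sup_a\big(\theta P(\rho a^2)-P_n(\rho a^2)\big)$ is at most $\int_0^1D_t\,dt$, so Jensen's inequality yields
$$\mathbb E\,e^{n\lambda D}\le\int_0^1\mathbb E\,e^{n\lambda D_t}\,dt\le Ke^{n\lambda^2v/2}.$$
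Take $s=\sqrt{2v\log(K/\delta)/n}$ and $\lambda=s/v$. By Markov's inequality, $\Pr(D>s)\le Ke^{-ns^2/(2v)}=\delta$.

Finally, $P(\rho a^2)\le1$. Hence $P(\rho a^2)-P_n(\rho a^2)$ is at most $1$, and also at most $D+1/k\le D+d/n$. ∎

*Proof of Proposition 2.* The Lipschitz property gives, pointwise,
$$\tfrac12(g(f(X))-Y)^2\le(g(W)-Y)^2+M^2\|f(X)-W\|^2 .$$
Take expectations under $\mathcal T$ and use Assumptions 1 and 2 in the first term:
$$\tfrac12R_{\mathcal T}(g\circ f)\le\mathbb E_{\mathcal S}\big[\rho(W)(g(W)-Y)^2\big]+M^2\sum_{r=1}^{d_W}\mathbb E_{\mathcal T}\big[(f_r(X)-W_r)^2\big].$$
The residuals $(w,y)\mapsto g(w)-y$ have pseudo-dimension at most $d$, since $g(w)-y>t$ means $g(w)>y+t$. Likewise, for each $r$, the residuals $(x,w)\mapsto f_r(x)-w_r$ have pseudo-dimension at most $d'$.

Apply Lemma 2 to the source term with failure probability $\delta/2$. Apply it to each target term with weight $1$ and failure probability $\delta/(2d_W)$. A union bound gives (1). ∎

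**Remark.** If $d$ and $d'$ instead bound the pseudo-dimensions of the scalar squared-loss classes, apply Lemma 2 to the absolute residuals. Taking square roots of nonnegative functions preserves pseudo-dimension, so (1) holds under this reading as well.

## Appendix C. Recovering the Original Constants

This appendix verifies (2). It is not needed for the proof of (1).

**The source term.** Let $\eta=\big(d\log(2em/d)+\log(4/\delta)\big)/m$, and note that $d_2\ge(\mathbb E_{\mathcal S}\rho)^2=1$. If $2^{5/4}\eta^{3/8}\ge1$, the claim follows from $\varepsilon_{\mathcal S}\le1$. Otherwise $\eta<2^{-10/3}$, so $\eta^{5/8}<1/4$. Since $d/m\le\eta$ and $2d\log(4m/d)+\log(2/\delta)\le2m\eta$,
$$\varepsilon_{\mathcal S}\le\eta+2\sqrt{d_2\eta}\le\tfrac94\sqrt{d_2}\,\eta^{3/8}\le2^{5/4}\sqrt{d_2}\,\eta^{3/8}.$$

**The target term.** Let $x=n/d'\ge1$. The function $2\log(ex)/x$ decreases on $[1,\infty)$ and exceeds $1$ at $x=5$. For $x\le5$, the claim thus follows from $\varepsilon_{\mathcal T}\le1$. For $x>5$, subadditivity of the square root and $d'\ge1$ give
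$$\varepsilon_{\mathcal T}\le\frac{x^{-1/2}+\sqrt{\log(4\sqrt2\,x)}}{\sqrt x}+\sqrt{\frac{\log(d_W/\delta)}{2n}} .$$
By $(\alpha+\beta)^2\le5\alpha^2+\frac54\beta^2$, the square of the first numerator is at most
$$\frac5x+\frac54\log(4\sqrt2\,x)\le3.2+\frac54\log x\le2\log(ex).$$
Here we used $\frac54\log(4\sqrt2)<2.2$ and $\log x>1.6$. This proves (2). ∎

**The factor $B_Y$ is necessary.** The explicit inequality of Breitholtz et al. (2023) assumes a common loss bound $B$, which enters its right side only through $BM^2$. Fix $m\ge2$, $n\ge1$ and $\delta<1/2$. For $b\ge1$, take
$$X=W\in\{0,1\},\qquad Y=bW,\qquad \mathcal T(W=1)=\tfrac12,\qquad \mathcal S(W=1)=\tfrac1{2m}.$$
Let $\mathcal G$ consist of the constants in $[0,b]$, and let $\mathcal F$ consist of the identity and the zero map. All the original assumptions hold with $d=d'=1$, $B=b^2$ and $M=1/b$. The printed error terms then do not depend on $b$.

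With probability $(1-\frac1{2m})^m\ge\frac12$, every source label is zero. On this event, $g=0$ and $f=\mathrm{id}$ have zero empirical risks, while $R_{\mathcal T}(g\circ f)/2=b^2/4$. The printed inequality therefore fails for large $b$, and the source error term must grow linearly in $B_Y=b^2$.

## Appendix D. Proof of Sauer's Lemma

We recall the standard proof of the bound of Sauer (1972), in the form due to Pajor (1985). A set $V\subseteq\{0,1\}^N$ *shatters* an index set $I$ if its projection onto $I$ is all of $\{0,1\}^I$. We claim that $V$ shatters at least $|V|$ index sets.

This is clear for $N=0$. For $N\ge1$, split $V$ by its last coordinate into $V_0,V_1\subseteq\{0,1\}^{N-1}$. Any set shattered by either part is shattered by $V$. If both parts shatter $I$, then $V$ also shatters $I\cup\{N\}$. By induction, $V$ shatters at least $|V_0|+|V_1|=|V|$ sets.

If $V$ is the set of patterns of a class of pseudo-dimension at most $d$, every shattered set has at most $d$ elements. For $N\ge d\ge1$, it follows that
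$$|V|\le\sum_{i\le d}\binom Ni\le\Big(\frac Nd\Big)^d\Big(1+\frac dN\Big)^N\le\Big(\frac{eN}d\Big)^d. \qquad\blacksquare$$
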